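\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\Large On Minimax Rates for Trimmed Treatment Effects:\\[3pt] Infinitely Many Phase Transitions}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Propensity score trimming is a standard response to limited overlap. It corresponds to a discontinuous weight function and therefore falls outside the class of weighted Neyman-orthogonal learners. The usual remedy, smoothing the weight, changes the estimand. In this article we determine how accurately the trimmed effect itself can be estimated. We obtain the minimax exponent for every dimension $d\ge2$, every H\"older smoothness $s>0$ of the nuisance functions, and every smoothness $\gamma\ge0$ of the density of the propensity score and of the treatment effect along it. The exponent is always below $1/2$. Whereas classical functional estimation has a single elbow, here every order $m=1,2,3,\dots$ of the bias expansion yields its own lower bound. For $0<\gamma\le1$ each of these is decisive on some interval of values of $s/d$, so that the minimax rate has infinitely many phase transitions. A multiresolution higher-order extension of the weighted orthogonal learner attains these rates. The bounds match up to constants when $s/d>(1-\gamma)/(1+2\gamma)$, which always holds for $\gamma\ge1$, and up to a factor $n^{o(1)}$ otherwise. The lower bounds hold even if the covariate distribution and both outcome regressions are known.
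\end{abstract}

\noindent{\it Causal Inference, Higher-Order Influence Functions, Limited Overlap, Minimax Rates, Propensity Score Trimming}

\section{Introduction}\label{sec:intro}

Many observational studies include individuals for whom one of the treatment options is almost never chosen. The data say little about the treatment effect in these individuals, and often no real decision needs to be made for them. Analysts therefore commonly restrict attention to those whose propensity score $\pi(X)$ lies in an interval such as $[0.1,0.9]$ \citep{Crump2009}. The resulting \emph{trimmed treatment effect} is
\begin{equation}\label{eq:trim}
\E\{Y^1-Y^0\mid \alpha\le\pi(X)\le1-\alpha\}.
\end{equation}
Because the propensity score is unknown, so is the population to which this effect refers.

Trimming is one way of weighting the population by a function $\lambda\{\pi(X)\}$ \citep{Hirano2003,Li2018}. For smooth $\lambda$, \citet{Morzywolek2023} construct a Neyman-orthogonal loss, recover DR-Learner and R-Learner as special cases, and derive an error bound that involves three derivatives of $\lambda$. For trimming they suggest replacing the indicator by steep sigmoid functions. Their bound deteriorates with the steepness. This leaves open how steep the approximation should be, whether orthogonality is then enough, and what accuracy is possible at all.

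Earlier work answers these questions only in part. \citet{Yang2018} and \citet{Branson2023} develop inference for smoothed versions of trimming, and the recent theory of \citet{Liu2026} likewise requires a smooth weight. \citet{Levy2018} combine kernel smoothing with first-order debiasing for the related distribution function of the conditional average treatment effect (CATE). \citet{Mammen2012} and \citet{Wu2026} analyze two-stage and debiased estimators of a regression on an estimated covariate, such as the propensity score. Closest to our problem, \citet{ChenGao2025} and \citet{ChenChenGao2025} study integrals over submanifolds and upper level sets. For the upper level set of a regression function they obtain the rate $n^{-s/(2s+1)}$, provided that its gradient does not vanish on the boundary and that its smoothness $s$ is large relative to the dimension $d$. To our knowledge, the minimax rate for \eqref{eq:trim} has not been determined without such conditions.

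In this work we determine it for all $s>0$ and $d\ge2$. Let $\gamma\ge0$ be the smoothness of the density of $\pi(X)$ and of the treatment effect along $\pi(X)$, and put
\begin{equation}\label{eq:nu}
\nu_m=\Big(1+\frac{\gamma}{m}\Big)\Big\{2+\frac ds\Big(1-\frac1m\Big)\Big\}+\frac1m,\qquad m=1,2,\dots
\end{equation}
We show that the minimax exponent is
\begin{equation}\label{eq:phi}
\varphi=\begin{cases}\displaystyle\inf_{m\ge1}\frac{1+\gamma}{\nu_m}&\text{if }s\le(1+\gamma)d,\\[10pt]
\displaystyle\frac{s}{2s+d}&\text{if }s>(1+\gamma)d.\end{cases}
\end{equation}
This differs from the two familiar patterns in functional estimation. For smooth functionals the linear and quadratic terms give the rate $n^{-1/2}+n^{-4s/(4s+d)}$ \citep{Birge1995,Robins2009}, and there is a similar single elbow for the CATE \citep{Kennedy2024}. For non-smooth functionals such as the $L_1$-norm, only logarithmic gains over plug-in estimation are possible \citep{Lepski1999}. For the trimmed effect, terms of every finite order can set the rate.

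Section \ref{sec:setting} introduces the model and reviews two natural approaches. Section \ref{sec:main} constructs the estimator, states the upper and lower bounds, and describes the resulting regimes. Section \ref{sec:disc} discusses limitations. Appendix \ref{app} contains the proofs.

\section{Problem Setting and Notation}\label{sec:setting}

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X\in[0,1]^d$, $d\ge2$, and treatment $A\in\{0,1\}$. We write $f$ for the density of $X$, $\pi(x)=\Pb(A=1\mid X=x)$, $Q^{(a)}(x)=\E(Y^a\mid X=x)$ and $\tau=Q^{(1)}-Q^{(0)}$, where $Y^0,Y^1$ are the potential outcomes.

Fix $\delta\in(0,1/2)$ and let $I=[\delta,1-\delta]$. Throughout, $\lambda\colon\R\to[0,\infty)$ is a known right-continuous function of bounded variation, with compact support in the interior of $I$. We denote its Stieltjes measure by $d\lambda$. The estimand is
\[
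g=\frac{\Psi_1(\lambda)}{\Psi_0(\lambda)},\qquad
\Psi_0(\lambda)=\E[\lambda\{\pi(X)\}],\qquad \Psi_1(\lambda)=\E[\lambda\{\pi(X)\}\tau(X)].
\]
Under the assumptions below $\pi(X)$ has no atoms in the interior of $I$, so $\lambda=\ind_{[\alpha,1-\alpha)}$ with $\delta<\alpha<1/2$ gives \eqref{eq:trim}.

For $s=k+s'$, with $k$ an integer and $s'\in(0,1]$, the $C^s$-norm of a function is the largest of the sup-norms of its derivatives up to order $k$ and the $s'$-H\"older constants of those of order $k$. Let $B>1$ be a constant.

\begin{assumption}\label{as:id}
$Y=Y^A$. For $a=0,1$, $|Y^a|\le1$ and $Y^a$ is independent of $A$ given $X$.
\end{assumption}

\noindent This identifies $g$. We do not assume positivity: the propensity score may equal $0$ or $1$.

\begin{assumption}\label{as:smooth}
The functions $f,\pi,Q^{(0)},Q^{(1)}$ have $C^s$-norm at most $B$, and $f\ge1/B$.
\end{assumption}

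\noindent All four functions are unknown. We write $r_n=n^{-s/(2s+d)}$ for the usual rate of estimating an $s$-smooth function.

\begin{assumption}\label{as:H}
$\Psi_0(\lambda)\ge1/B$, and the functions
\[
H_0(p)=\Pb\{\pi(X)\le p\},\qquad H_1(p)=\E[\tau(X)\ind\{\pi(X)\le p\}]
\]
have $C^{1+\gamma}$-norm at most $B$ on $I$.
\end{assumption}

\noindent For $\gamma=0$ this amounts to the familiar condition that $\pi(X)$ has a bounded density on $I$. For $\gamma>0$ the smoothness requirement holds when that density and the curve $p\mapsto\E\{Y^1-Y^0\mid\pi(X)=p\}$ are $\gamma$-smooth. The treatment effect may depend on $X$ in other ways than through $\pi(X)$.

Let $\mathcal P$ be the set of distributions that satisfy Assumptions \ref{as:id}--\ref{as:H}. We study the minimax risk
\[
\mathcal R_n=\inf_{\hat g}\sup_{\mathcal P}\E|\hat g-g|.
\]
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on fixed quantities, such as $d,s,\gamma,\delta,B,\lambda$ and the order of an expansion, and $a\asymp b$ if also $b\lesssim a$. Given estimators $\hat\Psi_0,\hat\Psi_1$, we always take $\hat g$ to be $\hat\Psi_1/\max(\hat\Psi_0,1/B)$, truncated to $[-2,2]$. Then
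\begin{equation}\label{eq:ratio}
|\hat g-g|\lesssim\min\{1,|\hat\Psi_0-\Psi_0(\lambda)|+|\hat\Psi_1-\Psi_1(\lambda)|\}.
\end{equation}

\subsection{Plug-in estimation}\label{sec:plug}

It is convenient to collect the nuisance parameters in one vector. Let $W=(1,A,AY,(1-A)Y)$ and
\[
F(x)=f(x)\,\E(W\mid X=x)=f\cdot\big(1,\ \pi,\ \pi Q^{(1)},\ (1-\pi)Q^{(0)}\big)(x).
\]
For $z\in\R^4$ with $z_1>0$, define
\[
\Phi_0(z;\lambda)=z_1\lambda(z_2/z_1),\qquad
\Phi_1(z;\lambda)=\Phi_0(z;\lambda)\Big(\frac{z_3}{z_2}-\frac{z_4}{z_1-z_2}\Big),
\]
with $\Phi_1=0$ where $\Phi_0=0$. We drop the subscript from $\Psi$, $\Phi$ and $H$ in statements that hold for both values. Thus $\Psi(\lambda)=\int\Phi\{F(x);\lambda\}dx$.

Let $\Pi_j$ be the orthogonal projection in $L_2([0,1]^d)$ onto the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Through its kernel, $\Pi_j$ also acts on finite measures. Choose $j_0$ with $2^{j_0}\asymp n^{1/(2s+d)}$. For a subsample $\mathcal S$ of size $\asymp n$, put
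\[
\mu_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}W_i\,\delta_{X_i},\qquad \hat F=\Pi_{j_0}\mu_{\mathcal S},
\]
where $\delta_x$ is the unit mass at $x$. Let $\tilde F(x)$ be the point nearest to $\hat F(x)$ in the convex set
\[
\mathcal K=\{z: 1/B\le z_1\le B,\ |z_3|\le z_2,\ |z_4|\le z_1-z_2\},
\]
which contains $F(x)$. The plug-in estimator uses $\hat\Psi=\int\Phi(\tilde F;\lambda)$, that is, it trims on the estimated propensity score.

\begin{lemma}\label{lem:plug}
The plug-in estimator satisfies $\sup_{\mathcal P}\E|\hat g-g|\lesssim r_n$.
\end{lemma}

\noindent This bound carries the full error of the nuisance estimators and does not improve with $\gamma$.

\subsection{Smoothing the weight function}

Debiasing requires a differentiable weight. Let $K$ be a smooth even function, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $K_h=K(\cdot/h)/h$ and $\lambda_h=\lambda*K_h$. For trimming, $1/h$ plays the role of the steepness of the sigmoid in \citet{Morzywolek2023}. We consider $h\le h_0$, where $h_0<1$ is so small that the $2h_0$-neighborhood of the support of $\lambda$ lies in the interior of $I$.

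\begin{lemma}\label{lem:bias}
Uniformly over $\mathcal P$, $|\Psi(\lambda_h)-\Psi(\lambda)|\lesssim h^{1+\gamma}$.
\end{lemma}

\noindent The price of smoothing is that the $m$th derivative of $\lambda_h$ is of order $h^{-m}$ near a jump of $\lambda$. Terms of high order in the nuisance error, which are negligible for a fixed smooth weight, can therefore dominate.

\section{Higher-order orthogonal estimation of trimmed treatment effects}\label{sec:main}

\subsection{Expansion of the weighted estimand}

Fix an order $M\ge1$ and split the sample into folds $\mathcal S_0,\dots,\mathcal S_M$ of nearly equal size. Compute $\hat F$ on $\mathcal S_0$ and put $R=F-\hat F$. If the first coordinate of $\hat F$ falls below $1/(2B)$ anywhere, set $\hat\Psi=0$. Otherwise consider the Taylor approximation to $\Psi(\lambda_h)$,
\begin{equation}\label{eq:taylor}
\int\Phi(\hat F;\lambda_h)+\sum_{m=1}^M\ \sum_{a\in\{1,\dots,4\}^m}\int c_a\,R_{a_1}\cdots R_{a_m},
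\qquad c_a=\frac{\partial_{a_1}\cdots\partial_{a_m}\Phi(\hat F;\lambda_h)}{m!}.
\end{equation}
Given $\mathcal S_0$, the measures $\hat R^{l}=\mu_{\mathcal S_l}-\hat F(x)dx$, $l=1,\dots,M$, are independent and unbiased for $R(x)dx$. We estimate the terms with $m=1$ by $\int c_a\,d\hat R^1_a$.

\begin{remark}
Since $\Phi$ is homogeneous of degree one, the estimator with $M=1$ is the average of $\nabla\Phi\{\hat F(X);\lambda_h\}\cdot W$ over $\mathcal S_1$. For $\Phi_0$ the summand is $\lambda_h(\hat\pi)+(A-\hat\pi)\lambda_h'(\hat\pi)$, with $\hat\pi=\hat F_2/\hat F_1$. This is the weight in the orthogonal loss of \citet{Morzywolek2023}. For $\Phi_1$ the summand is that weight times their pseudo-outcome. Hence $M=1$ gives their learner for the weight $\lambda_h$ and a constant working model.
\end{remark}

\subsection{Estimation of the higher-order terms}\label{sec:est}

For $m\ge2$ we decompose each factor by resolution and discard products that are too fine. Truncations of this kind go back to \citet{Kerkyacharian1996}, \citet{Robins2008} and \citet{Tchetgen2008}. Our coefficients $c_a$ vary rapidly, so we need a version that makes no use of their smoothness. We obtain it by retaining all resolutions of the finest factor.

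Let $P_{j_0}=\Pi_{j_0}$ and $P_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Let $P_{\ge k}$ be the identity if $k=j_0$, and the identity minus $\Pi_{k-1}$ if $k>j_0$. Expand each factor as $\sum_{j\ge j_0}P_jR_{a_l}$, and group the products by the first position $i$ at which the largest level occurs. This gives
\begin{equation}\label{eq:decomp}
T:=\int c_a\prod_{l=1}^mR_{a_l}=\sum_{i=1}^m\sum_{\mathbf j}T_{i,\mathbf j},\qquad
T_{i,\mathbf j}=\int c_a\,(P_{\ge k}R_{a_i})\prod_{l\ne i}P_{j_l}R_{a_l}.
\end{equation}
Here $\mathbf j=(j_l)_{l\ne i}$ ranges over vectors of integers $j_l\ge j_0$, and $k$ is the largest of the numbers $j_l+1$ for $l<i$ and $j_l$ for $l>i$. Define
\[
|\mathbf j|=\sum_{l\ne i}j_l,\qquad \gap(\mathbf j)=(m-1)\max_{l\ne i}j_l-|\mathbf j|\ \ge0 .
\]
For a truncation level $J$, we estimate $T$ by
\begin{equation}\label{eq:That}
\hat T=\sum_{i=1}^m\ \sum_{\mathbf j:\ |\mathbf j|+\gap(\mathbf j)/(2m)\le J}\hat T_{i,\mathbf j},\qquad
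\hat T_{i,\mathbf j}=\int P_{\ge k}\Big(c_a\prod_{l\ne i}P_{j_l}\hat R^{l}_{a_l}\Big)\,d\hat R^{i}_{a_i}.
\end{equation}
Including the gap in the truncation rule avoids logarithmic losses.

\begin{lemma}\label{lem:poly}
Let $U(x)=1+|R(x)|/r_n$. For $m\ge2$ and any bounded function $c_a$ determined by $\mathcal S_0$,
\[
\E\big(|\hat T-T|\ \big|\ \mathcal S_0\big)\lesssim 2^{-smJ/(m-1)}\norm{c_aU^m}_1+n^{-m/2}2^{dJ/2}\norm{c_aU^m}_2 ,
\]
where the norms are taken with respect to Lebesgue measure.
\end{lemma}

At order $m$ we take $J=J_m$, defined by $2^{-smJ_m/(m-1)}=h^{m+\gamma}$. Substituting the estimated terms in \eqref{eq:taylor} gives $\hat\Psi_0$ and $\hat\Psi_1$, and hence an estimator $\hat g_{M,h}$.

\subsection{Error bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $M\ge1$ and $\eta>0$. For $r_nn^{\eta}\le h\le h_0$, and with $\nu_m$ given by \eqref{eq:nu},
\[
\sup_{\mathcal P}\E|\hat g_{M,h}-g|\lesssim h^{1+\gamma}\Big\{1+\sum_{m=1}^M\big(nh^{\nu_m}\big)^{-m/2}\Big\}+h\Big(\frac{r_n}{h}\Big)^{M+1}.
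\]
\end{theorem}

The $m$th term of the sum is bounded only if $h\gtrsim n^{-1/\nu_m}$. The next theorem shows that each of these restrictions reflects a limit on all estimators.

\begin{theorem}[Lower bounds of every order]\label{thm:lower}
Suppose that $\lambda$ has a jump. There is a constant $B_0=B_0(d,s,\delta,\lambda)$ such that, for $B\ge B_0$ and every integer $m\ge1$ with $s\le(1+\gamma/m)d$,
\[
\liminf_{n\to\infty}\ n^{(1+\gamma)/\nu_m}\,\mathcal R_n>0 .
\]
This remains true in a submodel in which $X$ is uniform and $Q^{(0)},Q^{(1)}$ are known, infinitely differentiable functions.
\end{theorem}

The exponent $\nu_m$ has the following interpretation. An $s$-smooth propensity score can oscillate with amplitude $a$ on cells of volume $a^{d/s}$. About $ha^{-d/s}$ such cells lie within $h$ of the threshold. Two random oscillations whose moments agree up to order $m-1$ cannot be told apart if $ha^{-d/s}(na^{2+d/s})^m$ is small. They nevertheless move different amounts of mass across the threshold, and the difference is of order $h(a/h)^m$. Assumption \ref{as:H} allows this difference to be as large as $h^{1+\gamma}$. Eliminating $a$ gives $nh^{\nu_m}\asymp1$.

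Moment matching is a classical device \citep{Lepski1999}. The difficulty here is that random oscillations of $\pi$ generally make the density of $\pi(X)$ rough, which violates Assumption \ref{as:H}. Our proof constructs oscillations under which the distribution of $\pi(X)$ is non-random and exactly smooth.

\begin{theorem}[Minimax rate]\label{thm:main}
Let $d\ge2$, $s>0$, $\gamma\ge0$ and $B\ge B_0$. Suppose that $\lambda$ has a jump, and let $\varphi$ be given by \eqref{eq:phi}. Then, as $n\to\infty$,
\[
\mathcal R_n\asymp n^{-\varphi}\quad\text{if }\ \frac sd>\frac{1-\gamma}{1+2\gamma},\qquad\qquad
\mathcal R_n=n^{-\varphi+o(1)}\quad\text{otherwise.}
\]
\end{theorem}

The proofs give the same rates for $\Psi_0(\lambda)$. For trimming, this is the share of the population that is retained.

To describe the regimes, expand \eqref{eq:nu} as
\begin{equation}\label{eq:nu2}
\nu_m=2+\frac ds+\frac{1+2\gamma-(1-\gamma)d/s}{m}-\frac{\gamma d/s}{m^2}.
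\end{equation}
It follows that
\begin{equation}\label{eq:tm}
\nu_m\ge\nu_{m+1}\quad\Longleftrightarrow\quad \frac sd\ge t_m:=\frac1{1+2\gamma}\Big\{1-\gamma+\gamma\,\frac{2m+1}{m(m+1)}\Big\}.
\end{equation}
For $\gamma>0$ the thresholds $t_m$ decrease strictly to $(1-\gamma)/(1+2\gamma)$. With $t_0=1+\gamma$, order $m$ determines the rate when $t_m\le s/d\le t_{m-1}$.

\subsubsection{Plug-in estimation}

The exponent $s/(2s+d)$ of Lemma \ref{lem:plug} is optimal when $s\ge(1+\gamma)d$. It is also optimal for every $s$ when $\gamma=0$. If we know only that the propensity score has a bounded density, then no debiasing method improves on the plug-in rate by a power of $n$.

\subsubsection{The weighted orthogonal learner}

Let $\gamma>0$. For $M=1$ the bound of Theorem \ref{thm:upper} is $h^{1+\gamma}+(nh)^{-1/2}+r_n^2/h$. Optimizing over $h$ gives the exponent
\begin{equation}\label{eq:first}
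\min\Big\{\frac{1+\gamma}{3+2\gamma},\ \frac{2+2\gamma}{2+\gamma}\cdot\frac{s}{2s+d}\Big\}.
\end{equation}
The learner of \citet{Morzywolek2023}, applied to $\lambda_h$ with steepness $1/h\asymp n^{1/(3+2\gamma)}$, is therefore minimax rate optimal when $(2+\gamma)/(2+2\gamma)\le s/d\le1+\gamma$. Higher-order corrections preserve the rate $n^{-(1+\gamma)/(3+2\gamma)}$ down to $s/d=t_1=(2+\gamma)/(2+4\gamma)$.

\subsubsection{Higher-order regimes}

For $0<\gamma\le1$ all thresholds $t_m$ are positive. Every order $m$ then sets the rate, up to constants, on its own interval. For example, if $\gamma=1$, then
\[
\mathcal R_n\asymp n^{-2/\{2+3/m+(1-1/m^2)d/s\}}\qquad\text{for }t_m\le s/d\le t_{m-1},
\]
with elbows at $s/d=2,\frac12,\frac5{18},\frac7{36},\frac3{20},\dots$ Table \ref{tab} gives some values. For $\gamma>1$ there are finitely many regimes, and the cubic one is present whenever $\gamma<6$. As $\gamma\to\infty$, $\varphi$ tends to the classical exponent $\min\{1/2,4s/(4s+d)\}$.

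\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
Smoothness $s$ & 20 & 8 & 5 & 2 & 1\\ \hline\hline
Plug-in bound (Lemma \ref{lem:plug}) & 0.333 & 0.222 & 0.167 & 0.083 & 0.045\\
First-order bound \eqref{eq:first} & 0.400 & 0.296 & 0.222 & 0.111 & 0.061\\
Minimax exponent $\varphi$ & 0.400 & 0.372 & 0.305 & 0.164 & 0.090\\
Decisive order $m$ & 1 & 2 & 3 & 7 & 13\\ \hline
\end{tabular}
\caption{Exponents of the convergence rate for $d=20$ and $\gamma=1$.}\label{tab}
\end{table}

\subsection{A trimmed learner for heterogeneous treatment effects}

Let $V$ be a subset of the covariates and $b(V)$ a known, bounded vector of basis functions. Over the linear working model, the retargeted risk $\E[\lambda\{\pi(X)\}\{Y^1-Y^0-\beta^\top b(V)\}^2]$ is minimized by
\[
\beta_0=\Sigma^{-1}\E[\lambda\{\pi(X)\}\,b(V)\tau(X)],\qquad \Sigma=\E[\lambda\{\pi(X)\}\,b(V)b(V)^\top].
\]
The working model need not contain the CATE.

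\begin{corollary}\label{cor}
In addition to Assumptions \ref{as:id}--\ref{as:H}, suppose that the eigenvalues of $\Sigma$ are at least $1/B$, and that the entries of $\E[bb^\top\ind\{\pi(X)\le p\}]$ and $\E[b\,\tau\,\ind\{\pi(X)\le p\}]$ have $C^{1+\gamma}$-norm at most $B$ on $I$. Then $\beta_0$ can be estimated, uniformly, at the rates in Theorem \ref{thm:main}.
\end{corollary}

\noindent The case $b\equiv1$ shows that these rates cannot be improved in general.

\section{Discussion}\label{sec:disc}

We have determined the minimax exponent for trimmed treatment effects, and for all other weights of bounded variation that have a jump and vanish near $0$ and $1$. The parametric rate is not uniformly attainable for any finite $s$ and $\gamma$. The lower bounds hold with the CATE known, so the loss comes entirely from having to learn the target population. This is a cost of hard thresholds that should be weighed against their ease of interpretation.

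Our results have several limitations. When $s/d\le(1-\gamma)/(1+2\gamma)$ we identify the exponent but not the remaining subpolynomial factor. The upper bounds require the covariate density and the outcome regressions to be as smooth as the propensity score. Theorem \ref{thm:lower} shows that more smoothness of these functions does not help, but less smoothness may slow the rate. The least favorable propensity scores are nearly flat on a small region, so a model that bounds $|\nabla\pi|$ from below can have a different rate. Finally, the estimator is tuned with knowledge of $s$ and $\gamma$, and its order $M$ can be large. Adaptation, confidence intervals and nonparametric working models are left for future work.

\appendix

\section{Proofs}\label{app}

\subsection{Upper bounds}

We first record some standard facts. The kernel of $\Pi_j$ is bounded by $C2^{jd}$ and vanishes unless both arguments lie in the same cube. The coordinates of $F$ have bounded $C^s$-norm, so $\norm{F-\Pi_jF}_\infty\lesssim2^{-js}$. On a cube $\Delta$ of level $j_0$, the function $\hat F-\Pi_{j_0}F$ is a polynomial. Its coefficients in a fixed, rescaled basis are centered averages of independent variables whose absolute values and variances are at most $C2^{j_0d}$. Since $2^{j_0d}/n\asymp2^{-2j_0s}\asymp r_n^2$, Bernstein's inequality gives
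\begin{equation}\label{eq:mom}
\E\sup_{x\in\Delta}|R(x)|^q\lesssim r_n^q\qquad\text{for each fixed }q\ge1.
\end{equation}
Because $H_0$ is Lipschitz on $I$ and $f\ge1/B$, we also have
\begin{equation}\label{eq:margin}
\vol\{x:|\pi(x)-p|\le t\}\lesssim t\qquad\text{for all }t>0\text{ and all }p\text{ in the support of }\lambda.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:plug}]
On $\mathcal K$ we can write $\Phi(z;\lambda)=\lambda(z_2/z_1)\Gamma(z)$ with $\Gamma$ bounded and Lipschitz. To do so, insert a smooth function of $z_2/z_1$ that equals one on the support of $\lambda$ and vanishes outside $I$. The ratio $z_2/z_1$ is Lipschitz on $\mathcal K$, and $|\tilde F-F|\le|R|$. Hence, at each $x$,
\[
|\Phi(\tilde F;\lambda)-\Phi(F;\lambda)|\lesssim|R|+\int\ind\{|\pi-p|\le C|R|\}\,|d\lambda|(p).
\]
By \eqref{eq:mom} and Markov's inequality, the indicator has expectation $\lesssim\min\{1,r_n^2/(\pi-p)^2\}$. By \eqref{eq:margin}, the integral of this bound over $x$ is $\lesssim\sum_{k\ge0}4^{-k}2^kr_n\lesssim r_n$. Now apply \eqref{eq:ratio}.
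\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Integration by parts gives $\Psi(\lambda)=\int\lambda\,dH=-\int H\,d\lambda$. Since $K$ is even, it also gives $\Psi(\lambda_h)=-\int(H*K_h)\,d\lambda$. On the support of $\lambda$, Taylor's theorem and the moment conditions on $K$ yield $|H*K_h-H|\lesssim h^{1+\gamma}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We condition on $\mathcal S_0$. We have $P_jR=P_jF$ for $j>j_0$, and $P_{j_0}R=R-(F-\Pi_{j_0}F)$. Therefore
\begin{equation}\label{eq:PjR}
|P_jR(x)|+|P_{\ge j}R(x)|\lesssim U(x)2^{-js}\lesssim U(x)(2^{jd}/n)^{1/2},\qquad j\ge j_0.
\end{equation}
In particular, the expansion leading to \eqref{eq:decomp} converges absolutely. Since $k\ge\max_lj_l$,
\begin{equation}\label{eq:termbias}
|T_{i,\mathbf j}|\lesssim\norm{c_aU^m}_12^{-s(|\mathbf j|+\max_lj_l)}=\norm{c_aU^m}_12^{-s\{m|\mathbf j|+\gap(\mathbf j)\}/(m-1)}.
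\end{equation}

The folds are independent and the projections are self-adjoint, so $\hat T_{i,\mathbf j}$ is unbiased for $T_{i,\mathbf j}$. Because $W$ and $f$ are bounded, every fixed function $v$ satisfies
\begin{equation}\label{eq:var}
\operatorname{var}\Big(\int v\,d\hat R^l_{a_l}\Big)\lesssim\norm{v}_2^2/n .
\end{equation}
Write $\hat D_l=P_{j_l}\hat R^l_{a_l}$. Applying \eqref{eq:var} to the kernel of $P_{j_l}$ and using \eqref{eq:PjR}, we get $\E\hat D_l(x)^2\lesssim U(x)^22^{j_ld}/n$. As $P_{\ge k}$ is a contraction in $L_2$, the variance of $\hat T_{i,\mathbf j}$ given all folds except $\mathcal S_i$ has expectation at most a constant times
\[
n^{-1}\,\E\Big\lVert c_a\prod_{l\ne i}\hat D_l\Big\rVert_2^2\lesssim n^{-m}2^{d|\mathbf j|}\norm{c_aU^m}_2^2 .
\]
The corresponding conditional mean is $\int c_a(P_{\ge k}R_{a_i})\prod_{l\ne i}\hat D_l$. For each $l\ne i$, it is the integral of $P_{j_l}\{c_a(P_{\ge k}R_{a_i})\prod_{l'\ne i,l}\hat D_{l'}\}$ against $\hat R^l_{a_l}$. By the Efron--Stein inequality over folds and \eqref{eq:var}, its variance is at most a constant times
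\[
\sum_{l\ne i}n^{-1}\,\E\Big\lVert c_a(P_{\ge k}R_{a_i})\prod_{l'\ne i,l}\hat D_{l'}\Big\rVert_2^2\lesssim n^{-m}2^{d|\mathbf j|}\norm{c_aU^m}_2^2 .
\]
Here we used $|P_{\ge k}R|^2\lesssim U^22^{-2j_ls}\lesssim U^22^{j_ld}/n$, which holds because $k\ge j_l$. Thus
\begin{equation}\label{eq:termsd}
\E|\hat T_{i,\mathbf j}-T_{i,\mathbf j}|\lesssim n^{-m/2}2^{d|\mathbf j|/2}\norm{c_aU^m}_2 .
\end{equation}

It remains to sum these bounds. The values $S=|\mathbf j|$ and $t=\gap(\mathbf j)$ determine $\max_lj_l$, and every entry of $\mathbf j$ is within $t$ of this maximum. So at most $(1+t)^{m-1}$ vectors share a given pair $(S,t)$. For the discarded terms we use \eqref{eq:termbias} and
\[
\sum_{t\ge0}(1+t)^{m-1}\sum_{S>J-t/(2m)}2^{-s(mS+t)/(m-1)}\lesssim\sum_{t\ge0}(1+t)^{m-1}2^{-s(mJ+t/2)/(m-1)}\lesssim2^{-smJ/(m-1)}.
\]
For the retained terms we use \eqref{eq:termsd} and
\[
\sum_{t\ge0}(1+t)^{m-1}\sum_{S\le J-t/(2m)}2^{dS/2}\lesssim2^{dJ/2}\sum_{t\ge0}(1+t)^{m-1}2^{-dt/(4m)}\lesssim2^{dJ/2}.\qedhere
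\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $c>0$ so small that $|z-F(x)|\le ch$ implies $z_1\ge1/(2B)$ and $|z_2/z_1-\pi(x)|\le h$. Let $\mathcal E$ be the event $\norm{R}_\infty\le ch$. By \eqref{eq:mom} with $q$ large and a union bound,
\[
\Pb(\mathcal E^c)\lesssim2^{j_0d}n^{-\eta q}\lesssim h^{1+\gamma}.
\]
In view of \eqref{eq:ratio} and Lemma \ref{lem:bias}, it suffices to bound $\E\{\ind_{\mathcal E}|\hat\Psi-\Psi(\lambda_h)|\}$.

For $m\ge1$ we have $\lambda_h^{(m)}=K_h^{(m-1)}*d\lambda$, and hence $|\lambda_h^{(m)}(p)|\lesssim h^{-m}|d\lambda|([p-h,p+h])$. When $z_1\ge1/(2B)$ and $z_2/z_1$ lies in the support of $\lambda_h$, the denominators in $\Phi$ are bounded away from zero. So on the ball $|z-F(x)|\le ch$, the derivatives of order $m$ of $\Phi(\cdot;\lambda_h)$ are bounded by a constant times the non-random function
\[
\Omega_m(x)=1+h^{-m}\,|d\lambda|\big([\pi(x)-2h,\pi(x)+2h]\big).
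\]
By Fubini's theorem and \eqref{eq:margin},
\[
\norm{\Omega_m}_1\lesssim h^{1-m},\qquad\norm{\Omega_m}_2^2\le\norm{\Omega_m}_\infty\norm{\Omega_m}_1\lesssim h^{1-2m}.
\]
By \eqref{eq:mom}, each moment of $U(x)$ is bounded uniformly in $x$. A coefficient of order $m$ therefore satisfies
\[
\E\big(\ind_{\mathcal E}\norm{c_aU^m}_1\big)\lesssim h^{1-m},\qquad \E\big(\ind_{\mathcal E}\norm{c_aU^m}_2\big)\lesssim h^{1/2-m}.
\]

There are three sources of error on $\mathcal E$. First, the Taylor remainder in \eqref{eq:taylor} has expected size $\lesssim\int\Omega_{M+1}\E|R|^{M+1}\lesssim h(r_n/h)^{M+1}$. Second, by \eqref{eq:var}, the linear terms contribute $\lesssim(nh)^{-1/2}=h^{1+\gamma}(nh^{\nu_1})^{-1/2}$. Third, by Lemma \ref{lem:poly} and the choice of $J_m$, each term of order $m\ge2$ contributes at most a constant times
\[
h^{1-m}h^{m+\gamma}+h^{1/2-m}\,n^{-m/2}\,h^{-(m+\gamma)(m-1)d/(2sm)}=h^{1+\gamma}\big\{1+(nh^{\nu_m})^{-m/2}\big\}.\qedhere
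\]
\end{proof}

\subsection{Oscillations with a smooth distribution}

Our basic tool displaces the level sets of a linear function by a prescribed amount. We write $u=(u_1,u')\in\R\times\R^{d-1}$.

\begin{lemma}\label{lem:disp}
Let $\chi\in C_c^\infty(\R)$ and $\omega\in C_c^\infty(\R^{d-1})$ satisfy $\norm{\chi'}_\infty\norm{\omega}_\infty\le1/2$. The equation $\zeta=\chi(u_1+\zeta)\,\omega(u')$ has a unique solution $\zeta=\zeta[\chi,\omega](u)$. This solution is smooth, and:
\begin{itemize}
\item[(a)] $\zeta(u)=0$ if $\chi(u_1)\omega(u')=0$, and $\zeta(u)=\omega(u')$ if $\chi\{u_1+\omega(u')\}=1$.
\item[(b)] For all $p$, $\ \int[\ind\{u_1+\zeta(u)\le p\}-\ind\{u_1\le p\}]\,du=-\chi(p)\int\omega$.
\item[(c)] Let $\varepsilon,\ell\le1$. If the derivatives of $\omega$ of each order $0\le j\le k$ are bounded by $C\varepsilon\ell^{-j}$, then those of $\zeta$ are bounded by $C'\varepsilon\ell^{-j}$. Here $C'$ depends only on $C,k,d$ and bounds on the derivatives of $\chi$ up to order $k$.
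\end{itemize}
\end{lemma}

\begin{proof}
For $|z|\le\norm{\omega}_\infty$, the map $q\mapsto q-z\chi(q)$ has derivative in $[1/2,3/2]$. It thus has an increasing inverse $q(\cdot,z)$, which is smooth in both arguments. The unique solution is $\zeta=q\{u_1,\omega(u')\}-u_1$, and (a) follows from uniqueness. Next, $u_1+\zeta\le p$ if and only if $u_1\le p-\chi(p)\omega(u')$, which gives (b). By implicit differentiation, the derivatives of $q$ of orders $1,\dots,k$ are bounded in terms of the stated quantities. Then (c) follows by differentiating $\zeta=\omega(u')\,\chi[q\{u_1,\omega(u')\}]$.
\end{proof}

When $\int\omega=0$, adding $\zeta$ leaves the distribution of the linear function unchanged, although it can shift the function by a constant on a smaller cube. The next lemma nests $m-1$ such shifts around a single bump that does change the distribution. The parity of a vector in $\{0,1\}^m$ is the sum of its entries modulo $2$.

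\begin{lemma}\label{lem:osc}
Let $d\ge2$ and $m\ge1$. There is $c_1>0$ such that the following holds for all $\varepsilon,\ell\in(0,c_1]$. There are disjoint sets $\mathcal B_1,\dots,\mathcal B_N\subset[-1,1]^d$, with $N\lesssim\ell^{-d}$ and $\vol(\mathcal B_k)\lesssim\ell^d$, and smooth functions $\psi_\xi(t,y)$ on $[-1,1]\times[-1,1]^{d-1}$, indexed by $\xi=(\xi_1,\dots,\xi_N)$ with $\xi_k\in\{0,1\}^m$, such that:
\begin{itemize}
\item[(i)] $\psi_\xi-t$ vanishes near the boundary, and its derivatives of order $j\ge0$ are $\lesssim\varepsilon\ell^{-j}$ in absolute value.
\item[(ii)] At each point of $\mathcal B_k$, $\psi_\xi$ is an affine function of $\xi_k$ alone. Outside $\bigcup_k\mathcal B_k$ it does not depend on $\xi$.
\item[(iii)] If all $\xi_k$ have the same parity $\varsigma$, then
\[
\vol\{\psi_\xi\le p\}-\vol\{t\le p\}=(-1)^\varsigma G(p)\qquad\text{for all }p.
\]
The function $G$ does not depend on $\xi$, is smooth and supported in $[-1/2,1/2]$, and satisfies $|G(0)|\gtrsim\varepsilon^m$ and $\lVert G^{(j)}\rVert_\infty\lesssim\varepsilon^m$ for each $j\ge0$.
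\end{itemize}
The constants depend only on $d$, $m$ and $j$.
\end{lemma}

\begin{proof}
We take $c_1$ small enough for each step below.

\emph{Step 1: creating steep linear pieces.} Let $\chi_0\in C_c^\infty(-1,1)$ be even and equal to one on $[-3/4,3/4]$. Let $z$ be a smooth, odd, $8$-periodic function that equals the identity on $[-2,2]$. Put
\[
\omega_0(y)=z(y_1/\ell)\prod_{i=1}^{d-1}\chi_0(y_i),\qquad\psi_*=t+\zeta[\chi_0,\varepsilon\omega_0].
\]
As $\omega_0$ is odd in $y_1$, Lemma \ref{lem:disp} shows that $\psi_*$ has the same distribution as $t$. It also shows that $\psi_*$ satisfies (i), and that $\psi_*=t+\varepsilon z(y_1/\ell)$ on $[-1/2,1/2]^d$.

Let $\kappa=(\ell^2+\varepsilon^2)^{1/2}$, and let $O$ be the rotation of the $(t,y_1)$-plane that maps the first unit vector to $(\ell,\varepsilon)/\kappa$. Let $\mathcal Y=8\ell\mathbb Z^{d-1}\cap[-1/4,1/4]^{d-1}$. For $|t^\circ|\le1/4$ and $y^\circ\in\mathcal Y$, the \emph{cell} with center $(t^\circ,y^\circ)$ consists of the points $(t^\circ,y^\circ)+\ell Ou$ with $u\in[-1,1]^d$. On it $|y_1-y_1^\circ|\le\sqrt2\,\ell$, so that
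\[
\psi_*=t+\varepsilon(y_1-y_1^\circ)/\ell=t^\circ+\kappa u_1 .
\]
Two cells are disjoint if their values of $y^\circ$ differ, or if their values of $t^\circ$ differ by at least $3\ell$.

\emph{Step 2: grouping cells into blocks.} Put $\rho_l=4^{1-l}$ for $l=1,\dots,m$, and
\[
L=\lceil\kappa/\ell\rceil,\qquad\sigma=\rho_m\kappa/L\in[\rho_m\ell/2,\rho_m\ell],\qquad q_0=\lceil6/\rho_m\rceil .
\]
Then $q_0\sigma\ge3\ell$. Choose distinct points $y(i',k',v)\in\mathcal Y$, indexed by residues $i'$ modulo $q_0$, by $k'=1,\dots,N_0$, and by vectors $v\in\{0,1\}^m$ of parity zero. This is possible with $N_0\asymp\ell^{1-d}$. For each integer $i$ with $|i\sigma|\le1/4$ and each $k'$, define a \emph{block} as the union over $v$ of the cells with centers $(i\sigma,\,y(i\bmod q_0,k',v))$. All these cells are disjoint. There are $N\lesssim N_0/\sigma\lesssim\ell^{-d}$ blocks $\mathcal B_k$, each of volume $\lesssim\ell^d$.

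\emph{Step 3: nested bumps.} For $1\le l<m$, choose $\chi_l\in C_c^\infty(-\rho_l,\rho_l)$ equal to one on $[-\rho_l/2,\rho_l/2]$. Choose also $\omega_l\in C_c^\infty((-\rho_l,\rho_l)^{d-1})$ equal to one on $[-\rho_{l+1},\rho_{l+1}]^{d-1}$ and with $\int\omega_l=0$. For the innermost bump choose
\begin{itemize}
\item $\omega_m\in C_c^\infty((-\rho_m,\rho_m)^{d-1})$ with $\int\omega_m=1$;
\item $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\vartheta(\cdot-i)\equiv1$;
\item $\chi\in C_c^\infty(-1/8,1/8)$ with $\chi(p)=p^{m-1}$ near zero.
\end{itemize}
Put $\chi_{m,i}(q)=\chi(i\sigma+\kappa q)\,\vartheta(q/\rho_m)$. Its derivatives are bounded uniformly in $i,\varepsilon,\ell$. Let $\theta=c_0\varepsilon/\kappa\le c_0$, where the constant $c_0\le\rho_m$ is so small that Lemma \ref{lem:disp} applies to
\[
\zeta_l=\zeta[\chi_l,\theta\omega_l]\quad(l<m),\qquad\zeta_i^\pm=\zeta[\chi_{m,i},\pm\theta\omega_m].
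\]
By Lemma \ref{lem:disp}(a), $\zeta_l$ is supported in $(-\rho_l,\rho_l)^d$ and equals $\theta$ on $[-\rho_{l+1},\rho_{l+1}]^d$. The functions $\zeta_i^\pm$ are supported in $(-\rho_m,\rho_m)^d$.

Consider the cell with label $v$ in a block $\mathcal B_k$ with $t^\circ=i\sigma$. Let $e=v+\xi_k$ modulo $2$, and set
\begin{equation}\label{eq:psi}
\psi_\xi=i\sigma+\kappa\Big\{u_1+\sum_{l<m}e_l\zeta_l(u)+(1-e_m)\zeta_i^+(u)+e_m\zeta_i^-(u)\Big\}
\end{equation}
on this cell. Outside the blocks set $\psi_\xi=\psi_*$. By Lemma \ref{lem:disp}(c), the bumps and their derivatives in $u$ are $\lesssim\theta$. Since $\kappa\theta=c_0\varepsilon$, property (i) holds. Property (ii) holds because $e_l=v_l+(1-2v_l)\xi_{k,l}$.

\emph{Step 4: the distribution.} Add the bumps in \eqref{eq:psi} one at a time, from the outside in. Just before the $l$th is added, the expression in braces equals $u_1+\theta(e_1+\dots+e_{l-1})$ on $[-\rho_l,\rho_l]^d$. By Lemma \ref{lem:disp}(b), the first $m-1$ additions leave the distribution unchanged. With $j=e_1+\dots+e_{m-1}$ and $p_j=p-jc_0\varepsilon$, the last addition changes $\vol\{\psi_\xi\le p\}$ by
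\[
-(-1)^{e_m}\ell^d\theta\,\chi_{m,i}\Big(\frac{p_j-i\sigma}{\kappa}\Big)
=-(-1)^{e_m}\ell^d\theta\,\chi(p_j)\,\vartheta\Big(\frac{p_j}{\rho_m\kappa}-\frac iL\Big).
\]
As $v$ ranges over a block, $e$ takes each value of parity $\varsigma$ exactly once. Thus $(e_1,\dots,e_{m-1})$ ranges over $\{0,1\}^{m-1}$, and $(-1)^{e_m}=(-1)^{\varsigma+j}$. There are $N_0$ blocks for each $i$ with $|i\sigma|\le1/4$, and the displayed expression vanishes for all other $i$. Moreover, $\sum_{i\in\mathbb Z}\vartheta(\cdot-i/L)\equiv L$. The total change is therefore $(-1)^\varsigma G(p)$, where
\[
G(p)=-N_0L\ell^d\theta\sum_{j=0}^{m-1}(-1)^j\binom{m-1}{j}\chi(p-jc_0\varepsilon).
\]
We have $N_0L\ell^d\theta\asymp\ell^{1-d}(\kappa/\ell)\ell^d(\varepsilon/\kappa)=\varepsilon$. The sum is a finite difference. It equals $(c_0\varepsilon)^{m-1}$ times an average of $\chi^{(m-1)}$ over $[p-(m-1)c_0\varepsilon,p]$, and the same holds for its derivatives with $\chi$ replaced by the corresponding derivative. Since $\chi^{(m-1)}=(m-1)!$ near zero, (iii) follows.
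\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Let $p_0$ be a jump point of $\lambda$, and let $h>0$ be small. Take $X$ uniform, $Y^0=0$ and $Y^1=\tau(X)$. Here $\tau$ is a fixed smooth function of $x_1$ with values in $[0,1]$, equal to zero on $[3/8,5/8]$ and to one outside $(1/4,3/4)$. The outcome is a known function of $(X,A)$, so it carries no further information.

\emph{Step 1: a baseline propensity score.} Let $S$ be a smooth nondecreasing function that equals $\delta/2$ on $(-\infty,0]$, the identity on a neighborhood of $I$, and $1-\delta/2$ on $[1,\infty)$. With $|x|_1=x_1+\dots+x_d$, define
\[
\pi_h(x)=\begin{cases}
S\{p_0-2h+8^d|x|_1^d\}&\text{if }|x|_1\le1/4,\\
S\{p_0-2h-8^d(d-|x|_1)^d\}&\text{if }d-|x|_1\le1/4,\\
S(5/2-4x_1)&\text{otherwise.}
\end{cases}
\]
The pieces are constant and equal near the places where they meet. So $\pi_h$ is smooth, with derivatives bounded uniformly in $h$.

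For $0\le q\le1$, the set $\{8^d|x|_1^d\le q\}$ has volume $v_0q$, where $v_0=1/(8^dd!)$. On $I$, the first piece therefore contributes the density $v_0$ above $p_0-2h$ to the law of $\pi_h(X)$, and the second contributes $v_0$ below $p_0-2h$. On both pieces $\tau=1$. The third piece contributes the density $1/4$, from a region where $\tau=0$. Hence $H_0$ and $H_1$ are affine on $I$, with slopes $v_0+1/4$ and $v_0$. Put $\Lambda=\int\lambda(p)dp$, which is positive because $\lambda\ge0$ has a jump. Then $\Psi_0(\lambda)=(v_0+1/4)\Lambda$ and $\Psi_1(\lambda)=v_0\Lambda$. Choose $B_0\ge\max(3,4/\Lambda)$ such that $\tau$ and all $\pi_h$ have $C^s$-norm at most $B_0-1$.

\emph{Step 2: inserting the oscillations.} For $(t,y)\in[-1,1]^d$, let
\[
x(t,y)=\frac{\{h(2+t)\}^{1/d}}{8}\Big\{\frac1d(1,\dots,1)+\frac1{d^2}\Big(y_1,\dots,y_{d-1},-\sum_iy_i\Big)\Big\}.
\]
This map is $h^{1/d}$ times a fixed diffeomorphism onto a subset of the open positive orthant. It satisfies $8^d|x|_1^d=h(2+t)$, so $\pi_h\{x(t,y)\}=p_0+ht$. The vector in the last braces is an affine parametrization of part of the unit simplex. Hence $dx$ is proportional to $|x|_1^{d-1}\,d|x|_1\,dy$, that is, $dx=c_dh\,dt\,dy$ for a constant $c_d>0$.

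Apply Lemma \ref{lem:osc} with
\[
\varepsilon=c_2h^{\gamma/m},\qquad\ell=c_1h^{(1+\gamma/m)/s-1/d},
\]
where $c_2\le c_1$. We have $\ell\le c_1$ because $s\le(1+\gamma/m)d$. Define $\pi_\xi\{x(t,y)\}=p_0+h\psi_\xi(t,y)$ on the image of the cube, and $\pi_\xi=\pi_h$ elsewhere.

By (i), the derivatives of order $j$ of $\pi_\xi-\pi_h$ are $\lesssim h\varepsilon(h^{1/d}\ell)^{-j}$. By interpolation, its $C^s$-norm is $\lesssim h\varepsilon(h^{1/d}\ell)^{-s}\lesssim c_2$. Now suppose that all $\xi_k$ have parity $\varsigma$. By (iii), and since $\tau=1$ on the image of the cube, both $H_0$ and $H_1$ change by
\[
(-1)^\varsigma c_dh\,G\{(p-p_0)/h\}.
\]
This function has $C^{1+\gamma}$-norm $\lesssim\varepsilon^mh^{-\gamma}=c_2^m$. Fix $c_2$ so small that both norms are at most one.

Integration by parts shows that $\Psi_0(\lambda)$ and $\Psi_1(\lambda)$ both change by $(-1)^\varsigma\Delta$, where
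\[
\Delta=-c_dh\int G\{(p-p_0)/h\}\,d\lambda(p)=-c_dh\,\big[G(0)\,d\lambda(\{p_0\})+o(\varepsilon^m)\big].
\]
The last step uses that the $|d\lambda|$-measure of $[p_0-h,p_0+h]\setminus\{p_0\}$ tends to zero with $h$. Thus $|\Delta|\asymp h^{1+\gamma}$. For small $h$ all these distributions belong to $\mathcal P$, and the estimand equals
\[
g_\varsigma=1-\frac{\Lambda/4}{(v_0+1/4)\Lambda+(-1)^\varsigma\Delta}.
\]
In particular,
\begin{equation}\label{eq:sep}
|g_1-g_0|\asymp h^{1+\gamma}.
\end{equation}

\emph{Step 3: the two parities cannot be distinguished.} Under prior $\varsigma$, let the $\xi_k$ be independent and uniform on the vectors of parity $\varsigma$. Write $\E_\varsigma$ for expectation over this prior, and $\Pb_\varsigma$ for the resulting mixture law of the sample. The covariates have the same law under both mixtures. Given the covariates, the treatments in different blocks are independent by (ii), and those outside the blocks have the same law under both mixtures. So $\mathrm{KL}(\Pb_1,\Pb_0)$ is the sum over blocks of the expected conditional Kullback--Leibler divergences.

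Fix a block, and relabel the observations in its image as $1,\dots,n'$. Let $a=h\varepsilon$ and
\[
\bar\pi_i=\E_0\,\pi_\xi(X_i),\qquad D_i=\pi_\xi(X_i)-\bar\pi_i,\qquad Z_i=\frac{A_i-\bar\pi_i}{\bar\pi_i(1-\bar\pi_i)} .
\]
Then $|D_i|\lesssim a$ and $|Z_i|\lesssim1$. As reference law take independent $A_i\sim\mathrm{Bernoulli}(\bar\pi_i)$, with expectation $\bar\E$. The conditional likelihood ratio of mixture $\varsigma$ is
\[
\mathcal L_\varsigma=\E_\varsigma\prod_{i=1}^{n'}(1+D_iZ_i)=\sum_{\mathcal T\subset\{1,\dots,n'\}}\Big(\E_\varsigma\prod_{i\in\mathcal T}D_i\Big)\prod_{i\in\mathcal T}Z_i .
\]
Each $D_i$ is affine in $\xi_k$. Under either prior, any $m-1$ coordinates of $\xi_k$ are independent and uniform. The coefficients with $|\mathcal T|<m$ are therefore the same for both priors. The products of the $Z_i$ are orthogonal under $\bar\E$, so
\[
\bar\E(\mathcal L_1-\mathcal L_0)^2\le\sum_{j\ge m}\binom{n'}{j}(Ca^2)^j\le\binom{n'}{m}(Ca^2)^me^{Cn'a^2}.
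\]
We have $\E_0D_i=0$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Jensen's inequality thus gives $\mathcal L_0\ge e^{-Cn'a^2}$. Bounding the Kullback--Leibler divergence by the chi-squared divergence, we find that the block contributes at most
\[
\bar\E\,\frac{(\mathcal L_1-\mathcal L_0)^2}{\mathcal L_0}\le\binom{n'}{m}(Ca^2)^me^{2Cn'a^2}.
\]
The count $n'$ is binomial, with $n$ trials and success probability $v\lesssim h\ell^d$. For $z=e^{2Ca^2}$,
\[
\E\Big\{\binom{n'}{m}z^{n'}\Big\}=\binom nm(vz)^m\{1+v(z-1)\}^{n-m}\lesssim(nv)^me^{C'nva^2}.
\]
Summing over the $N\lesssim\ell^{-d}$ blocks gives
\[
\mathrm{KL}(\Pb_1,\Pb_0)\lesssim\ell^{-d}(nh\ell^da^2)^m\exp(C''nh\ell^da^2).
\]
By the choice of $\varepsilon$ and $\ell$, we have $\ell^{-d}(nh\ell^da^2)^m\asymp(nh^{\nu_m})^m$. As $\ell\le1$, this also gives $nh\ell^da^2\lesssim nh^{\nu_m}$.

Take $h=c_3n^{-1/\nu_m}$ with $c_3$ so small that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance between $\Pb_0$ and $\Pb_1$ is at most $1/2$. Every estimator then satisfies
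\[
\int|\hat g-g_0|\,d\Pb_0+\int|\hat g-g_1|\,d\Pb_1\ge|g_1-g_0|/2,
\]
and the theorem follows from \eqref{eq:sep}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $s>(1+\gamma)d$. The upper bound is Lemma \ref{lem:plug}. For the lower bound, use the construction in the proof of Theorem \ref{thm:lower} with $m=1$ and with $\gamma'=s/d-1>\gamma$ in place of $\gamma$. The perturbation of $H_0$ and $H_1$ then has $C^{1+\gamma}$-norm $\lesssim h^{\gamma'-\gamma}$, so the distributions belong to $\mathcal P$ for large $n$. The resulting exponent is $(1+\gamma')/(3+2\gamma')=s/(2s+d)$.

Now let $s\le(1+\gamma)d$ and $\nu=\sup_m\nu_m$, so that $\varphi=(1+\gamma)/\nu$. By \eqref{eq:nu2}, $\nu_m\to2+d/s$.

If $s/d>(1-\gamma)/(1+2\gamma)$, then \eqref{eq:nu2} gives $\nu_m>2+d/s$ for large $m$. Hence $\nu>2+d/s$, and the supremum is attained. For $h=n^{-1/\nu}$, the ratio $r_n/h$ is a negative power of $n$. Theorem \ref{thm:upper} with a sufficiently large fixed $M$ then gives $\mathcal R_n\lesssim n^{-\varphi}$. For the lower bound, note that Theorem \ref{thm:lower} applies to every $m$ if $s\le d$. If $s>d$, then $\nu=\nu_1$ by \eqref{eq:tm}, because $t_m\le1$ for all $m\ge1$, and Theorem \ref{thm:lower} applies to $m=1$. In both cases $\mathcal R_n\gtrsim n^{-\varphi}$.

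If $s/d\le(1-\gamma)/(1+2\gamma)$, then $s\le d$, and $\nu=2+d/s$ by \eqref{eq:nu2}. For any small $\eta>0$, Theorem \ref{thm:upper} with $h=r_nn^\eta$ and large $M$ gives $\mathcal R_n\lesssim n^{-\varphi+(1+\gamma)\eta}$. Theorem \ref{thm:lower} with large $m$ gives $\mathcal R_n\gtrsim n^{-\varphi-\eta}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each entry of $\Sigma$ and of $\Sigma\beta_0$ has the form $\int w(x)\Phi\{F(x);\lambda\}dx$ for a known bounded function $w$. Lemma \ref{lem:bias} applies with the corresponding weighted version of $H$. The proofs of Lemma \ref{lem:plug} and Theorem \ref{thm:upper} are unchanged when the integrands are multiplied by $w$, because Lemma \ref{lem:poly} requires no smoothness of the coefficient. So each entry has an estimator whose error, truncated at one, has expectation of the stated order. Solve the estimated linear system if $\hat\Sigma$ has all singular values at least $1/(2B)$, and return zero otherwise. Then project the result onto a fixed ball that contains all possible values of $\beta_0$. The error of this estimator is at most a constant times the sum of the truncated errors of the entries.
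\end{proof}

\end{document}
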